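# Efficient Learning of Linear Perceptrons: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Ben-David and Simon on agnostic learning of half-spaces: $\mu$-margin success is achievable in polynomial time for each fixed $\mu>0$, but not in time that is also polynomial in $1/\mu$, unless P=NP. We give a short, complete proof of both parts, with no assumption on the threshold of the hyper-plane or on the lengths of the sample points. The upper bound comes from one extremal choice among sums of differences of sample points. The lower bound comes from three points on a line. The constants of the original statements improve along the way.

## 1 Introduction

We study the task of fitting a half-space to a labeled sample that need not be separable. Maximizing the number of correctly classified points is NP-hard. Ben-David and Simon [2] therefore call an algorithm *$\mu$-margin successful* if its output gets at least as many points right as any half-space gets right with margin $\mu$. Their main result has two parts:

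> For each fixed $\mu>0$, some polynomial time algorithm is $\mu$-margin successful. If P$\neq$NP, this cannot be achieved for all $\mu>0$ in time polynomial in the input length and $1/\mu$.

They derive the first part through four reductions, ending in a theorem on densest balls from [1]. The second part rests on a reduction from MAX-E2-SAT that is omitted from [2].

The simplest later route that we know to the first part uses online learning. Diakonikolas, Kane and Manurangsi [5] simulate a mistake-bounded learner and guess the examples on which it errs. With the Perceptron as the learner and exhaustive guessing, this settles the case of hyper-planes through the origin. For such hyper-planes one can also try random directions, at the price of a harder analysis (Karnin et al. [8]). On the negative side, [4] obtains finer lower bounds from Clique and from constraint satisfaction, by showing that a system of linear constraints stays sound after it is shifted to create a margin.

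The proof given here has three steps.

1. Among sums of $j$ well-classified vectors with norm at most $\sqrt j$, one with the most terms separates all these vectors. No learner is simulated, and there is no induction, probability or convex programming.
2. Differences of positive and negative points inherit the margin, by the triangle inequality. This removes the threshold.
3. A half-space that contains two points contains their midpoint. This encodes MAX-CUT exactly, with no auxiliary coordinates or consistency examples, and the margin can be read off directly.

The ingredients have precedents. Step 1 is the Perceptron argument of Novikoff [9] recast as an extremal choice. Its inequalities are his, so for the homogeneous upper bound alone the saving over the Perceptron route is modest. The larger savings are in the threshold and in the lower bound. Passing to differences is familiar from nearest-point algorithms for separable data [10]. The constant $1/85$ in Section 4 was obtained, without a margin condition, by Bshouty and Burroughs [3]. Our gadget may be close to theirs, and we claim no priority for it. What matters here is that its optimal solutions have large margins.

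The only outside fact needed for the statement displayed above is that MAX-CUT is NP-hard. For the refinement to approximation algorithms we also use a theorem of Håstad, as does [2].

## 2 Definitions and Notation

A *sample* $S$ is a list of $m\ge1$ examples $(x,\eta)\in\mathbb Q^n\times\{+1,-1\}$, counted with multiplicity. Its bit length is $L$. We write $e_1,\dots,e_n$ for the standard basis of $\Re^n$. A hyper-plane $h=h(w,t)$, with $w\ne0$, *correctly classifies* $(x,\eta)$ if $\eta(\langle w,x\rangle-t)>0$. Its *profit* is the number of examples that it classifies correctly. (In [2] this number is divided by $m$.)

**Best Separating Hyper-plane (BSH)** Given $S$, find a hyper-plane of maximum profit.

**Best Separating Homogeneous Hyper-plane (BSHH)** Do the same subject to $t=0$. The special case of points on the unit sphere is **BSHem**. If all labels are also $+1$, we have the Densest Hemisphere problem, **DHem**.

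A *$\delta$-approximation algorithm* always attains at least $1-\delta$ times the maximum profit.

### 2.1 Success relative to a margin

**Definition 2.1** *The hyper-plane $h(w,t)$ classifies $(x,\eta)$ with margin $\mu$ if it classifies it correctly and*
$$\eta(\langle w,x\rangle-t)\ \ge\ \mu\,\|w\|\,\|x\|.$$
*Let $\mathrm{opt}_\mu(S)$ be the largest number of examples classified with margin $\mu$ by one hyper-plane of the permitted kind. An algorithm is $\mu$-margin successful if its output always has profit at least $\mathrm{opt}_\mu(S)$. A sample is $\mu$-legal if $\mathrm{opt}_\mu(S)$ equals its maximum profit.*

The normalization in [2] is described in words, and one might prefer $\|(w,t)\|$ to $\|w\|$, or $\|(x,1)\|$ to $\|x\|$. These changes can only decrease $\mathrm{opt}_\mu$, so Section 3 covers them as it stands. In Section 4 they cost at most a factor $\sqrt2$ in the margin.

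## 3 An efficient $\mu$-margin successful algorithm

The algorithm rests on the following lemma. Throughout, a sum may repeat terms.

**Lemma 3.1** *Let $\gamma>0$, let $u$ be a unit vector, and let $G$ be a set of vectors $z$ with $\|z\|\le1$ and $\langle u,z\rangle\ge\gamma$. Then some sum $v$ of at most $1/\gamma^2$ members of $G$ satisfies $\langle v,z\rangle>0$ for all $z\in G$.*

**Proof:** Call a sum $v$ of $j$ members of $G$ *short* if $\|v\|^2\le j$. The empty sum is short. Every short sum has $j\gamma\le\langle u,v\rangle\le\sqrt j$, so $j\le1/\gamma^2$. Take a short sum $v$ with $j$ as large as possible. For $z\in G$ the sum $v+z$ is not short, so
$$2\langle v,z\rangle=\|v+z\|^2-\|v\|^2-\|z\|^2>(j+1)-j-1=0.\qquad\bullet$$

For $z\ne0$, let $\bar z$ be $z$ multiplied by the power of two that puts its norm in $(1/2,1]$. Using $\bar z$ in place of $z/\|z\|$ keeps all arithmetic rational.

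**Algorithm $A_k$.** Form the set
$$Z=\{\,\overline{p-q}\ :\ (p,+1),(q,-1)\in S,\ p\ne q\,\}.$$
Let $v$ range over $e_1$ and all nonzero sums of at most $k$ members of $Z$. The values of $\langle v,\cdot\rangle$ on the sample cut the real line into at most $m+1$ open intervals. Try $h(v,t)$ for one $t$ in each interval. Output the most profitable of all the hyper-planes tried.

**Theorem 3.2** *For $\mu>0$ and $k=\lfloor4/\mu^2\rfloor$, the algorithm $A_k$ is $\mu$-margin successful for BSH and runs in time $m^{2k}\,\mathrm{poly}(L,k)$.*

**Proof:** There are at most $(|Z|+1)^k\le m^{2k}$ sums, and each is processed in time $\mathrm{poly}(L,k)$.

Let $h(u,s)$, with $\|u\|=1$, attain $\mathrm{opt}_\mu(S)$. Let $P$ and $N$ be the positive and negative points that it classifies with margin $\mu$. It suffices to show that some hyper-plane tried by $A_k$ is correct on both $P$ and $N$. If either is empty, take $v=e_1$ with $t$ in the appropriate unbounded interval.

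Otherwise, any $p\in P$ and $q\in N$ are distinct, and
$$\langle u,p-q\rangle=(\langle u,p\rangle-s)+(s-\langle u,q\rangle)\ \ge\ \mu\|p\|+\mu\|q\|\ \ge\ \mu\|p-q\|.$$
So Lemma 3.1 applies, with $\gamma=\mu/2$, to $G=\{\overline{p-q}:p\in P,\ q\in N\}\subseteq Z$. It gives a sum $v$ of at most $k$ members of $Z$ with
$$\max_{q\in N}\langle v,q\rangle<\min_{p\in P}\langle v,p\rangle .$$
In particular $v\neq0$, and $A_k$ tries a threshold strictly between these two numbers. $\bullet$

For BSHH, and hence for BSHem and DHem, take $Z=\{\overline{\eta x}:(x,\eta)\in S,\ x\neq0\}$ and try only $t=0$. Lemma 3.1 then applies directly to the vectors $\overline{\eta x}$ of the examples counted by $\mathrm{opt}_\mu(S)$.

We close this section with two comparisons. First, the search depth is $\lfloor4/\mu^2\rfloor$, against $1+\lceil4/\mu^4\rceil$ in [2]. Second, the customary way of removing a threshold, appending a coordinate $1$, does not preserve the margins of Definition 2.1. The points $\varepsilon$ and $3\varepsilon$ on the line can be separated with margin $1/3$, but no line through the origin separates $(\varepsilon,1)$ from $(3\varepsilon,1)$ with margin above $\varepsilon$. Taking differences avoids this loss.

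## 4 NP-Hardness

We reduce from MAX-CUT. Its input is a loopless graph on $\{1,\dots,n\}$ with a nonempty list of edges $E$. The goal is a vertex set $I$ that maximizes $\mathrm{cut}(I)$, the number of edges with exactly one end in $I$. Write $c$ for this maximum. A random set cuts half of the edges on average, so $c\ge|E|/2$.

**Theorem 4.1 [Garey, Johnson and Stockmeyer [6]; Håstad [7]]** *MAX-CUT is NP-hard. If* P$\neq$NP*, it has no polynomial time $\delta$-approximation algorithm with $\delta<1/17$.*

Given a graph, let $S$ contain four examples for each edge $\{i,j\}$:
$$(e_i,+1),\qquad(e_j,+1),\qquad\text{and two copies of }\Big(\frac{e_i+e_j}{2},\,-1\Big).$$
For a hyper-plane $h=h(w,t)$, put $I_h=\{i:w_i>t\}$.

**Lemma 4.2**

1. *Every hyper-plane $h$ has profit at most $2|E|+\mathrm{cut}(I_h)$ on $S$.*
2. *For every vertex set $I$, some homogeneous hyper-plane classifies $2|E|+\mathrm{cut}(I)$ examples of $S$ with margin $1/(3\sqrt n)$.*

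**Proof:** Count the correctly classified examples of one edge. If both ends are in $I_h$, then the midpoint is also on the positive side, and the count is $2$. If neither end is in $I_h$, the count is at most $2$. If exactly one is, it is at most $3$. Summing over the edges proves part 1.

For part 2, set $t=0$, $w_i=1$ for $i\in I$, and $w_i=-3$ for $i\notin I$. At the midpoint of an edge with two, one or no ends in $I$, the value of $\langle w,\cdot\rangle$ is $1$, $-1$ or $-3$. The counts are therefore exactly $2$, $3$ and $2$. Every sample point $x$ has $|\langle w,x\rangle|\ge1$ and $\|x\|\le1$, while $\|w\|\le3\sqrt n$. $\bullet$

Thus, for BSH and BSHH alike, $S$ has maximum profit $2|E|+c$ and is $1/(3\sqrt n)$-legal.

**Theorem 4.3** *Suppose that* P$\neq$NP*. The following hold for both BSH and BSHH.*

1. *No algorithm that is $\mu$-margin successful for every given $\mu>0$ runs in time polynomial in $L$ and $1/\mu$.*
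2. *For $\delta<1/85$ there is no polynomial time $\delta$-approximation algorithm, even on $1/(3\sqrt n)$-legal samples.*

**Proof:** For part 1, run such an algorithm on $S$ with $\mu=1/(3n)$. Since $L=O(mn)$ and $m=4|E|$, this takes time polynomial in the size of the graph. By Lemma 4.2(2) the output $h$ has profit at least $2|E|+c$. By Lemma 4.2(1), $I_h$ is then a maximum cut.

For part 2, let $h$ be the output of a $\delta$-approximation algorithm on $S$. Lemma 4.2 and $|E|\le2c$ give
$$\mathrm{cut}(I_h)\ \ge\ (1-\delta)(2|E|+c)-2|E|\ =\ c-\delta(2|E|+c)\ \ge\ (1-5\delta)\,c,$$
where $5\delta<1/17$. Both conclusions contradict Theorem 4.1. $\bullet$

Part 2 contains Theorem 4.4 of [2], which has $\delta=1/198$ and margins $1/\sqrt{36n}$ for BSH and $1/\sqrt{45(n+1)}$ for BSHH. Indeed, legality persists when the margin decreases, and our margin is at least $1/\sqrt{18n}$ under every normalization in Section 2.1.

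**Corollary 4.4** *Theorem 4.3 also holds for BSHem and DHem.*

**Proof:** Replace each midpoint by the unit vector $(3e_i+4e_j)/5$. A homogeneous half-space containing $e_i$ and $e_j$ contains this vector. On it, the $w$ of Lemma 4.2 takes the value $7/5$ when both ends are in $I$, and a value at most $-1$ otherwise. So both proofs carry over to BSHem. For DHem, also replace each $(x,-1)$ by $(-x,+1)$, which changes no profit or margin when $t=0$. $\bullet$

Theorems 3.2 and 4.3(1) together are the result stated in the introduction.
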